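# Probabilistic bounds on linear regions in deep convolutional rectifier networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep ReLU network can have exponentially many linear regions, yet random networks with untied weights have few. We show that convolutional networks with the ordinary He initialization behave differently. For a zero-padded network with $k$ layers and $n$ channels, we prove upper and lower bounds of the form $\exp(\text{const}\cdot k/n)$, which hold with high probability on any input subspace. The two constants are explicit, and their ratio tends to one as the images grow. For $3\times3$ filters on large $d\times d$ images, the input space is divided into $\exp((2/9+o(1))\,d^2k/n)$ regions. The upper bound covers depths $n\log n\ll k\ll n^2$, and the lower bound continues to depth $2^n/\mathrm{poly}(n)$. Both constants vanish when the weights are untied. Finally, we prove a depth separation for typical networks: a random convolutional network of depth $k$ and logarithmic width cannot be approximated to inverse-polylogarithmic accuracy by any ReLU network of polynomial width and depth $o(k/\log^2k)$.

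**Keywords:** ReLU networks, convolutional networks, linear regions, neuron death, Lyapunov exponents

## 1 Introduction

Depth has both a benefit and a cost in network design. A deep ReLU network can divide its input space into exponentially many linear regions, and so can compute functions beyond the reach of shallow networks of similar size [3, 4]. On the other hand, a deep network may be dead at initialization [2]. Rister and Rubin showed that a network of depth $k$, with $n$ neurons or channels per layer, is alive with probability at least $(1-2^{-n})^k$ [1]. Logarithmic width therefore suffices to avoid death. This paper asks whether the networks that survive get any benefit from their depth.

Existing theory suggests that they do not. Hanin and Rolnick proved, under conditions on the gradients and biases, that the expected density of regions is polynomial in the number of neurons [5, 6]. Milkert et al. obtained exponentially many regions by designing a special initialization [7]. Jakub and Nica found that a random fully-connected network contracts the angle between inputs at the rate $e^{-k/n}$ [10]. The theorem in [6] excludes tied weights, and hence convolutions. For convolutional networks, Xiong et al. counted the regions of a single layer and bounded the maximum for several layers [8]. There has been reason to expect that convolutions change little: with infinitely many channels they have the same order-to-chaos transition as fully-connected layers [9], and Rister and Rubin expected their own conclusions to carry over.

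In this work we bound the number $R(n,k)$ of linear regions of a random convolutional network from both sides, and find that it is exponential in the depth. Take $3\times3$ filters with zero padding, Gaussian weights and zero biases. For every $\varepsilon>0$ and every sufficiently large image side $d$,

$$\exp\Big(\big(\tfrac29-\varepsilon\big)\frac{d^2k}{n}\Big)\le R(n,k)\le\exp\Big(\big(\tfrac29+\varepsilon\big)\frac{d^2k}{n}\Big)\tag{1}$$

with probability tending to one as $n\to\infty$ with $n\log n\ll k\ll n^2$. Growth is already exponential for $5\times5$ images. The lower bound holds nearly to the depth $2^n$ at which the guarantee of [1] expires.

The cause is weight sharing. The pixels of a channel see the same filter and nearly the same signal, so the norm of the signal fluctuates strongly from layer to layer. A small perturbation decorrelates across pixels, and its norm fluctuates less. Both norms are preserved in mean square, so by concavity of the logarithm the signal typically shrinks faster. The network therefore stretches angles. A single linear map can cover a sphere only once, so sustained stretching requires many linear maps.

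Several ingredients have precedents. The logarithmic drift of norms is studied in [11, 12], and Lyapunov exponents of Gaussian matrix products in [13]. Raghu et al. related regions to the lengths of curves [14]. Counting vertices by integral geometry is the method of [6]. Our treatment of nearly dead layers extends the sign-flipping argument of [1]. The answer is a sum of positive Lyapunov exponents, as in Pesin's entropy formula [17].

Our contributions are:

1. exponential upper and lower bounds on the number of regions, in every input dimension,
2. a formula for all the positive Lyapunov exponents of the network,
3. a proof that the bounds agree asymptotically for large images, and
4. a depth separation which holds for randomly initialized networks.

## 2 Preliminary definitions

Let $\Lambda=\{1,\dots,d\}^2$ be the set of pixels. Let $\mathcal S=\{-r,\dots,r\}^2$ be the set of filter offsets, with $r\ge1$ and $K=|\mathcal S|$. Vectors and matrices indexed by $\Lambda$ are extended by zero. The matrix $A_{pq}=K^{-1}1\{q-p\in\mathcal S\}$ is symmetric and irreducible, with positive diagonal. Let $\rho$ be its Perron eigenvalue and $\psi>0$ the corresponding unit eigenvector. Set $w_p=\psi_p^2$. For images with any number of channels, we use the inner product

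$$\langle h,e\rangle=\sum_l\sum_{p}\psi_p\,h_l(p)e_l(p).$$

A **convolutional layer** with $n$ channels is

$$g(h)_i(p)=\sqrt{2/n}\,\max\{Z_i[h](p),0\},\qquad Z_i[h](p)=\sum_{l}\sum_{s\in\mathcal S}W_{ils}\,h_l(p+s).$$

The weights are independent $N(0,1/(K\rho))$ variables. This is the He initialization up to a positive factor per layer, which affects neither regions nor angles. A **neuron** is a pair $(i,p)$, and we omit $i$ when discussing one channel. The network is $F_k=g_k\circ\dots\circ g_1$, and we write $\bar F_k=F_k/\|F_k\|$.

A **locally connected** layer is the same, except that each pixel has its own independent weights. Sections 3–5 apply to both types. The case $d=1$ is a fully-connected network.

The **input set** $S_0$ is a nonempty open convex cone in a subspace $V$ of input images, with $\dim V=m+1\ge2$. This includes the whole input space. Since $F_k$ is positively homogeneous, the case $m=1$ describes a line segment. A **linear region** is a maximal connected open subset of $S_0$ on which $F_k$ is linear, and $R(n,k)$ is the number of these.

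We also use a finer partition. The **cells** of depth zero are the closed orthants of $V$ in a fixed basis. On a cell of depth $k-1$, each neuron of layer $k$ has a linear pre-ReLU response. Cutting along the kernels of the nonzero responses gives the cells of depth $k$. Their number $N_k$ is at least $R(n,k)$. The number of activation patterns occurring on open subsets of $S_0$ lies between the two, so our bounds apply to it as well.

Next we define the constants in the bounds. For a matrix $M$ indexed by pixels, let

$$\mathcal L[M]_{pq}=\frac1{K\rho}\sum_{s\in\mathcal S}M_{p+s,q+s}.$$

In the locally connected case, the off-diagonal entries of $\mathcal L[M]$ are set to zero. In both cases $\mathbb E\,Z[h]Z[e]^\top=\mathcal L[\sum_lh_le_l^\top]$, and $\mathcal L$ acts on diagonals as $A/\rho$. In particular, $\mathbb E\langle Z[h],Z[e]\rangle=\langle h,e\rangle$.

For standard Gaussians $z,z'$ with correlation $c$, the formulas of Cho and Saul [15] give

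$$\kappa(c):=2\,\mathbb E z_+z'_+=\frac{\sqrt{1-c^2}+c(\pi-\arccos c)}{\pi},$$

$$B(c):=\mathbb Ez_+^2z_+'^2-P(z>0,z'>0)=\frac{3c\sqrt{1-c^2}+c^2(\pi+2\arcsin c)}{2\pi}.$$

The function $\kappa$ is increasing, convex and 1-Lipschitz, with $\kappa(c)>c$ for $c<1$.

Consider the map $Q\mapsto\mathcal L[2\,\mathbb EZ_+Z_+^\top]$, where $Z\sim N(0,Q)$. It is a continuous self-map of the covariance matrices with diagonal $\psi$, so it has a fixed point $Q^*$ by Brouwer's theorem. The proof of lemma 3.2 will show that $Q^*$ is unique. Write $Q^*_{pq}=\sqrt{\psi_p\psi_q}\,c_{pq}$, so that $0\le c_{pq}\le1$, and define

$$\beta=\sum_{p,q}w_pw_qB(c_{pq}),\qquad\omega=\sum_pw_p^2,\qquad\lambda_j=\beta-(j+1)\omega .$$

With $L_j=\lambda_1+\dots+\lambda_j$ and $L_0=0$, the lower and upper exponents are

$$\ell_m=\max_{0\le j\le m}L_j=\sum_{j=1}^m(\lambda_j)_+,\qquad\upsilon_m=\max_{0\le j\le m}\Big(L_j+\frac{j\omega}2\Big)=\sum_{j=1}^m\Big(\lambda_j+\frac\omega2\Big)_+.\tag{2}$$

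Throughout, $d,r,V,S_0$ are fixed, $n\to\infty$ and $k=k(n)$. We write $a\ll b$ for $a/b\to0$, and *with high probability* means with probability tending to one. Positive constants $C,c$ may depend on the fixed data and on any tolerances already chosen, but never on $n$ or $k$.

## 3 The action of a single layer

Define the **gate** $\chi(z)=\sqrt{1+\operatorname{sgn}z}$, and the linear map

$$(D_he)_i=n^{-1/2}\chi(Z_i[h])\,Z_i[e],$$

with products taken pixel by pixel. Then $g(h)=D_hh$. A response which vanishes at an interior point of a cell vanishes on the whole cell. So at such points $D_h$ is the derivative of the layer along the cell.

The weights are symmetric and $\chi(z)^2+\chi(-z)^2=2$. Hence, at every pixel,

$$\mathbb E\big[\chi(Z[h])^2Z[e]Z[e']\big]=\mathbb E\big[Z[e]Z[e']\big].\tag{3}$$

Thus $D_h$ preserves inner products in expectation.

### 3.1 Concentration

Call a layer **$\eta$-regular** on a subspace $E$ if the channel average of

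$$\chi(Z_i[h](p))\,\chi(Z_i[h'](q))\,Z_i[e](p)\,Z_i[e'](q)$$

is within $\eta$ of its mean for all $h,h'\in E$, all unit $e,e'\in E$ and all pixels $p,q$. For such a layer, each $D_h$ with $h\in E$ preserves inner products on $E$ up to $O(\eta)$.

**Lemma 3.1.** *If $\dim E\le m+2$, a random layer fails to be $\eta$-regular on $E$ with probability at most $Ce^{-cn}$, uniformly in $E$.*

*Proof.* By bilinearity, after decreasing $\eta$, we may take $e,e'$ from an orthonormal basis of $E$. The responses of a channel to this basis form a Gaussian vector of bounded dimension and variance. Each gate depends only on the sign of a linear functional of that vector. So, as $h,h'$ vary, the gates take at most $n^C$ patterns on any $2n$ channels.

Let $X=Z[e](p)Z[e'](q)$, and choose a constant $b$ with $\mathbb E[|X|;|X|>b]\le\eta/12$. For the part $|X|\le b$, use symmetrization, Hoeffding's inequality and a union bound over patterns. The deviation is uniformly at most $\eta/2$, except with probability $n^Ce^{-cn}$.

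The remaining part is dominated by $2|X|1\{|X|>b\}$, whose mean is at most $\eta/6$. By Bernstein's inequality its average is at most $\eta/3$, except with probability $Ce^{-cn}$. ∎

### 3.2 Equilibrium

After a bounded number of regular layers, the signal has covariance close to $Q^*$ and every perturbation is nearly uncorrelated across pixels. To state this, let $\Sigma^*$ be the covariance of $(Z,Y,Z^0)$ when $Z=Z^0\sim N(0,Q^*)$ and $Y\sim N(0,\operatorname{diag}\psi)$ is independent of $Z$.

Let $h\in E$ and $h^0$ be unit vectors. Call $(h,E,h^0)$ **$\delta$-balanced** if, for every unit $e\in E$ orthogonal to $h$, the covariance of $(Z[h],Z[e],Z[h^0])$ is within $\delta$ of $\Sigma^*$.

**Lemma 3.2.** *For every $\delta>0$ there are $T$ and $\eta>0$ with the following property. Let $x$ be interior to a cell of depth $k\ge T$, let $x_0\in V$, and put $E_i=DF_i(x)V$. Suppose that $\dim E_{k-T}=m+1$ and $F_{k-T}(x_0)\neq0$. Suppose also that layer $i+1$ is $\eta$-regular on $E_i+\mathbb RF_i(x_0)$ for $k-T\le i<k$. Then $(\bar F_k(x),E_k,\bar F_k(x_0))$ is $\delta$-balanced.*

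*Proof.* Let $\mathcal K$ be the compact set of covariances of centered Gaussian triples $(Z,Y,Z^0)$ satisfying

$$\mathbb E\|Z\|^2=\mathbb E\|Y\|^2=\mathbb E\|Z^0\|^2=1,\qquad\mathbb E\langle Z,Y\rangle=0.$$

Define $\Phi$ by taking the second moments of $(\chi(Z)Z,\chi(Z)Y,\chi(Z^0)Z^0)$ and applying $\mathcal L$ to each block. By (3), $\Phi$ maps $\mathcal K$ to itself.

Given a unit $e\in E_k$ orthogonal to $F_k(x)$, pull it back through the last $T$ layers. At each layer, orthonormalize it against the signal. Regularity shows that the resulting covariances satisfy $\Sigma_{i+1}=\Phi(\Sigma_i)+O(\eta)$.

Suppose the lemma is false. Let $T\to\infty$ and $\eta\to0$, and extract a limit $(\Sigma_i)_{i\le0}$ of such sequences with $\Sigma_0\ne\Sigma^*$. We identify each block of this limit in turn.

By (3), $\Phi$ multiplies the diagonals of the $ZZ$, $ZY$, $YY$ and $Z^0Z^0$ blocks by $A/\rho$. This linear relation passes to the limit. Since $(A/\rho)^t\to\psi\psi^\top$, the four diagonals equal $\psi,0,\psi,\psi$ for every $i$. All the gate arguments thus have positive variance. It follows that $\Phi$ is continuous at each $\Sigma_i$, so $\Sigma_{i+1}=\Phi(\Sigma_i)$ exactly.

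Let $u_i=\mathbb E\langle Z,Z^0\rangle$ under $\Sigma_i$. This is the $w$-weighted average of the pixelwise correlations, so convexity gives $u_{i+1}\ge\kappa(u_i)$. The iterates of $\kappa$ converge uniformly to one. Hence $u_i=1$ and $Z^0=Z$.

Now fix an offset $v\ne0$. On the entries $(p,p+v)$, the map $\mathcal L$ acts either as zero or as a proper principal submatrix of $A/\rho$. By the Perron–Frobenius theorem, its spectral radius there is less than one. Therefore any bounded sequence $(M_i)_{i\le0}$ satisfying $|M_{i+1}|\le\mathcal L|M_i|$ entrywise off the diagonal must vanish off the diagonal. We use this three times.

First, it applies to $\mathbb EZZ^\top-Q^*$, because $\kappa$ is 1-Lipschitz. So $Z$ has covariance $Q^*$.

Second, $Y(q)$ is uncorrelated with $Z(q)$. Gaussian integration by parts, conditional on $Z(q)$, gives

$$2\,\mathbb E\big[Z(p)_+1\{Z(q)>0\}Y(q)\big]=2P(Z(p)>0,Z(q)>0)\;\mathbb EZ(p)Y(q).$$

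The multiplier is at most one, so $\mathbb EZY^\top=0$.

Third, $Y$ is now independent of $Z$, so gating multiplies $\mathbb EY(p)Y(q)$ by that same factor. Thus $\mathbb EYY^\top$ is diagonal. We conclude that $\Sigma_0=\Sigma^*$, a contradiction. ∎

### 3.3 Change of volume

Let $E$ have an orthonormal basis $e_0=h,e_1,\dots,e_j$, where $j\le m$. Let $G$ be the Gram matrix of $D_he_0,\dots,D_he_j$. On the unit sphere of $E$, the map $e\mapsto D_he/\|D_he\|$ has Jacobian $\exp\xi$ at $h$, where

$$\xi=\tfrac12\log\det G-\tfrac{j+1}2\log G_{00}.$$

Part of the fluctuation of $\xi$ is common to all inputs. We measure it at a unit reference vector $h^0$, by

$$\zeta=\tfrac12\big(\mu-\|g(h^0)\|^2\big),\qquad\mu=\frac1n\sum_{i,p}w_p\,\chi(Z_i[h^0](p))^2.$$

Then $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le C/n$. Let $\Omega$ be the event $\{\|G-I\|\le1/2,\ |\zeta|\le1\}$.

**Lemma 3.3.** *We always have $P(\Omega^c)\le Ce^{-cn}$ and $|\mathbb E[\xi;\Omega]|+\mathbb E[\xi^2;\Omega]\le C/n$. For each $\varepsilon>0$ there is $\delta>0$ such that, if $(h,E,h^0)$ is $\delta$-balanced and $n$ is large,*

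$$\Big|\mathbb E[\xi;\Omega]-\frac{L_j}n\Big|\le\frac\varepsilon n,\qquad\mathbb E\big[e^{\xi-j\zeta};\Omega\big]\le1+\frac{L_j+j\omega/2+\varepsilon}n .$$

*Proof.* The entries of $\Gamma=G-I$, and also $\zeta$, are averages of $n$ independent centered variables with uniformly exponential tails. This bounds $P(\Omega^c)$, and shows that their third absolute moments are $O(n^{-3/2})$. On $\Omega$,

$$\xi=\tfrac12\sum_{a=1}^j(\Gamma_{aa}-\Gamma_{00})-\tfrac14\operatorname{tr}\Gamma^2+\tfrac{j+1}4\Gamma_{00}^2+O(\|\Gamma\|^3).$$

Call the linear term $\xi_1$ and the quadratic term $\xi_2$. Up to errors $O(n^{-3/2})$,

$$\mathbb E[\xi;\Omega]=\mathbb E\xi_2,\qquad\mathbb E[e^{\xi-j\zeta};\Omega]=1+\mathbb E\xi_2+\tfrac12\mathbb E(\xi_1-j\zeta)^2.$$

The general bounds follow from these expansions.

After multiplication by $n$, the two expectations on the right are moments of a single channel. They are continuous in the covariance of its responses wherever the gate arguments have positive variance. For $j=0$ they vanish. For $j\ge1$, balance and polarization put that covariance within $O(\delta)$ of the following one:

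$$Z[h](p)=Z[h^0](p)=\sqrt{\psi_p}\,z_p,\qquad Z[e_a](p)=\sqrt{\psi_p}\,y_{ap}.$$

Here $z$ has covariance $(c_{pq})$, and the $y_{ap}$ are standard Gaussians independent of each other and of $z$. It suffices to compute in this case.

Writing $y_{0p}=z_p$, one channel contributes

$$G_{ab}=2\sum_pw_p1\{z_p>0\}\,y_{ap}y_{bp},\qquad\mu=2\sum_pw_p1\{z_p>0\}.$$

Each off-diagonal entry has variance $2\omega$. For $a\ge1$, the variables $G_{aa}-\mu$ have variance $4\omega$, and are uncorrelated with each other and with $\mu$. The definition of $B$ gives $\operatorname{Var}G_{00}-\operatorname{Var}\mu=4\beta$. Therefore

$$n\,\mathbb E\xi_2=j\beta-j\omega-\tfrac12j(j+1)\omega=L_j.$$

Finally, $\xi_1-j\zeta=\frac12\sum_{a\ge1}(G_{aa}-\mu)$, so $n\,\mathbb E(\xi_1-j\zeta)^2=j\omega$. ∎

## 4 Upper bound

We count cells through their vertices. A new vertex appears when the boundary of a neuron's dead set crosses an edge, a new edge appears when it crosses a two-dimensional face, and so on. We therefore follow the total volume of the faces in every dimension. The neurons of one channel are dependent, so we first check that they are not degenerate.

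**Lemma 4.1.** *The matrix $Q^*$ is positive definite.*

*Proof.* In the locally connected case, $Q^*=\operatorname{diag}\psi$. In the convolutional case, the odd part of $Z_+$ is $Z/2$. Hence $2\,\mathbb EZ_+Z_+^\top\succeq Q^*/2$ and $Q^*\succeq\mathcal L[Q^*]/2$.

It follows that the kernel of $Q^*$ is invariant under all zero-padded shifts. Any nonzero vector can be shifted horizontally until one nonzero column remains, and then vertically until one nonzero entry remains. A nontrivial kernel would thus contain a coordinate vector, contradicting $Q^*_{pp}=\psi_p>0$. ∎

Fix $\varepsilon>0$ and a nonzero reference input $x_0\in V$. Take $\delta$ from lemma 3.3, small enough that balance implies $\operatorname{Cov}Z[h]\succeq Q^*/2$. Take $T$ and $\eta$ from lemma 3.2, with $\eta$ small enough that regularity implies $\Omega$.

For a cell $\mathcal C$ of depth $i$, let $E_{\mathcal C}$ be the span of $F_i(\mathcal C)$. Let $U_{i+1}$ be the event that layer $i+1$ is $\eta$-regular on $E_{\mathcal C}+\mathbb RF_i(x_0)$ for every such cell. Writing $\mathcal F_i$ for the history of the first $i$ layers, lemma 3.1 gives

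$$P(U_{i+1}^c\mid\mathcal F_i)\le CN_ie^{-cn}.\tag{4}$$

On $U_1\cap\dots\cap U_i$, the linear map of every cell of depth $i$ is injective. If also $i\ge T$, then $(h,E_{\mathcal C},\bar F_i(x_0))$ is balanced for every unit $h\in F_i(\mathcal C)$. Lemma 3.2 gives this in the interior, and continuity gives it on the boundary.

The unit vectors of $F_i(\mathcal C)$ form a spherical polytope. Let $v_j(i)$ be the sum, over all cells, of the $j$-dimensional volumes of the $j$-dimensional faces of these polytopes. A vertex has volume one. Every cell is a pointed cone, so $N_i\le v_0(i)$. Let $\zeta_{i+1}$ be the variable $\zeta$ for layer $i+1$ and $h^0=\bar F_i(x_0)$, taken to be zero if $F_i(x_0)=0$.

**Lemma 4.2.** *There is a constant $C_0$ such that, for large $n$ and $i\ge T$, on $U_1\cap\dots\cap U_i$,*

$$\mathbb E\big[e^{-j\zeta_{i+1}}v_j(i+1);\,U_{i+1}\,\big|\,\mathcal F_i\big]\le e^{(\upsilon_m+\varepsilon)/n}\,v_j(i)+n^{C_0}\sum_{l>j}v_l(i).$$

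*Proof.* Let $f$ be an $l$-dimensional face, and let $I$ be a set of at most $l+1$ neurons in the new layer. Let $f_I$ be the part of the relative interior of $f$ on which all their responses vanish. We claim that $f_I$ is almost surely either empty or of codimension exactly $|I|$, and that for $|I|\le l$,

$$\mathbb E\big[\operatorname{vol}_{l-|I|}f_I;\,U_{i+1}\mid\mathcal F_i\big]\le Cn^{|I|/2}\operatorname{vol}_lf.\tag{5}$$

At each $h\in f$, the responses in $I$ have a bounded joint density, by lemma 4.1 and independence of the channels. So the subset of $f$ on which they are all at most $t$ in magnitude has expected volume at most $Ct^{|I|}\operatorname{vol}_lf$.

That subset contains the $(t/b)$-neighborhood of $f_I$ in $f$, where $b$ is a common Lipschitz constant for the responses. On $U_{i+1}$ we may take $b=C\sqrt n$, by regularity with $h=h'=0$. If $f_I$ is nonempty, it has some codimension $a\le|I|$. Its neighborhood then has volume at least $c(t/b)^a\operatorname{vol}_{l-a}f_I$ for small $t$. Divide by $t^{|I|}$ and let $t\to0$. Fatou's lemma proves both parts of the claim.

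Now take a $j$-dimensional face of a new cell, viewed in its parent polytope before the layer is applied. Its relative interior is an open subset of some $f_I$, where $I$ is the set of neurons vanishing on it. By the claim, $\dim f=j+|I|$. Within one parent, distinct faces have disjoint relative interiors, and this face belongs to at most $2^{|I|}$ new cells.

The faces with $I=\emptyset$ partition the old $j$-dimensional faces, up to null sets. After the layer is applied, their total volume is $\sum_f\int_fe^{\xi}$, where $\xi$ is computed on the span of $f$. Fubini's theorem and lemma 3.3 give the first term of the bound.

For the other faces, $e^{\xi-j\zeta}\le C$ on $U_{i+1}$. Summing (5) over the at most $(nd^2)^{l-j}$ choices of $I$ gives the second term. ∎

**Theorem 4.3.** *Suppose $n\log n\ll k\ll n^2$. For every $\varepsilon>0$, with high probability,*

$$R(n,k)\le N_k\le\exp\big((\upsilon_m+\varepsilon)k/n\big).$$

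*Proof.* Let $M_i=\zeta_{T+1}+\dots+\zeta_i$ and $\Theta=\varepsilon k/n$. By Kolmogorov's inequality, $\max_{i\le k}M_i\le\Theta$ with high probability. For $i\ge T$, let

$$\mathcal A_i=U_1\cap\dots\cap U_i\cap\{M_T,\dots,M_i\le\Theta\},\qquad\Psi_i=1_{\mathcal A_i}\sum_{j=0}^m\big(n^{C_0+2}e^{\Theta-M_i}\big)^jv_j(i).$$

On $\mathcal A_i$, each coefficient in this sum is at least $n^{C_0+2}$ times the previous one. Lemma 4.2 therefore gives

$$\mathbb E[\Psi_{i+1}\mid\mathcal F_i]\le\big(e^{(\upsilon_m+\varepsilon)/n}+mn^{-2}\big)\Psi_i\le e^{(\upsilon_m+2\varepsilon)/n}\Psi_i.$$

A layer cuts a cell into at most $(nd^2+1)^{m+1}$ pieces. So at depth $T$ there are polynomially many cells and faces, each of bounded volume, and $\Psi_T\le n^Ce^{m\Theta}$. Apply the maximal inequality for nonnegative supermartingales, and recall that $k\gg n\log n$. With high probability,

$$\max_{T\le i\le k}\Psi_i\le N^*:=\exp\big((\upsilon_m+(m+3)\varepsilon)k/n\big).$$

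Since $k\ll n^2$, we have $N^*=e^{o(n)}$. By (4), the probability that $N_i\le N^*$ while $U_{i+1}$ fails, for some $i<k$, is at most $CkN^*e^{-cn}\to0$.

Exclude these three exceptional events. We have $N_i\le N^*$ for $i\le T$, and $N_i\le\Psi_i$ on $\mathcal A_i$. Induction on $i$ now shows that $\mathcal A_k$ holds and $N_k\le N^*$. Finally, rescale $\varepsilon$. ∎

## 5 Lower bound

For the lower bound it is enough to follow one input at a time, so we can allow much deeper networks. The difficulty is that, over exponentially many layers, some layers will be irregular and a few may be almost dead.

Rister and Rubin observed that an input killed by a neuron is revived when the neuron's weights are negated [1]. We extend this observation from points to volumes. The tool is the Sauer–Shelah lemma [16]: if a subset of $\{\pm1\}^n$ omits some pattern on every set of $j+1$ coordinates, it has at most $\sum_{a\le j}\binom na\le(n+1)^j$ elements.

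**Lemma 5.1.** *In the setting of section 3.3, let $n>j$. Suppose that, almost surely, every response vanishing at $h$ vanishes on $E$. Then there is an event $\mathcal B$ of probability at most $(n+1)^j2^{-n}$ such that $\det G>0$ almost surely on $\mathcal B^c$, and $\mathbb E[\xi^2;\mathcal B^c]\le Cn^{j+1}$.*

*Proof.* Put $Y_{a,i}=Z_i[e_a]$. For a set of channels $I=\{i_0<\dots<i_j\}$, define the tensor

$$\mathcal T_I(Y)=\sum_\pi\operatorname{sgn}(\pi)\,Y_{\pi(0),i_0}\otimes\dots\otimes Y_{\pi(j),i_j},$$

where $\pi$ runs over permutations of $\{0,\dots,j\}$. Let $\tau=\min_I\|\mathcal T_I(Y)\|$, and let $\mathcal B=\{\det G<(2n)^{-j-1}\tau^2\}$.

Write $\tilde Y_{a,i}=\chi(Y_{0,i})Y_{a,i}$ for the gated responses. The Cauchy–Binet formula gives $\det G\ge n^{-j-1}\|\mathcal T_I(\tilde Y)\|^2$ for every $I$.

Now multiply the weights of channel $i$ by a sign $\sigma_i$. This leaves $\tau$ unchanged, and the two possible values of $\tilde Y_{a,i}$ differ by $\sqrt2\,Y_{a,i}$. By multilinearity,

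$$\sum_{\sigma\in\{\pm1\}^I}\Big(\prod_{i\in I}\sigma_i\Big)\mathcal T_I(\tilde Y^\sigma)=2^{(j+1)/2}\,\mathcal T_I(Y).$$

So some pattern on $I$ has $\|\mathcal T_I(\tilde Y^\sigma)\|^2\ge2^{-j-1}\tau^2$. That pattern excludes $\mathcal B$, whatever the other signs are. By the Sauer–Shelah lemma, at most $(n+1)^j$ sign vectors lead to $\mathcal B$. Symmetry of the weights gives the probability bound.

For the moment bound, let $q$ be a nonnegative quadratic form in a centered Gaussian vector of bounded dimension. Keeping only its largest eigenvalue shows that $\mathbb Eq^{-1/4}\le C(\mathbb Eq)^{-1/4}$. Apply this to $\|\mathcal T_I(Y)\|^2$, one channel at a time. Its mean is $(j+1)!$, so $\mathbb E\|\mathcal T_I(Y)\|^{-1/2}\le C$. Hence $\mathbb E\tau^{-1/2}\le Cn^{j+1}$, and in particular $\tau>0$ almost surely.

The eigenvalues of $G$ lie between $\det G/(\operatorname{tr}G)^j$ and $\operatorname{tr}G$. So on $\mathcal B^c$,

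$$|\xi|\le C\big(\log 2n+\log_+\operatorname{tr}G+\log_+(1/\tau)\big).$$

Since $\mathbb E\operatorname{tr}G=j+1$, the moment bound follows. ∎

The next theorem identifies $\lambda_j/n$ as the $j$th Lyapunov exponent of the normalized network, to leading order.

**Theorem 5.2.** *Let $\dim V=j+1$, and let $J_i(x)$ be the Jacobian of $\bar F_i$ on the unit sphere of $V$. Suppose $k\ll2^n/n^j$, and let $\gamma_n\to\infty$. For almost every $x$ and every $\varepsilon>0$, with high probability,*

$$\Big|\log\frac{J_k(x)}{J_i(x)}-L_j\frac{k-i}n\Big|\le\varepsilon\frac{k-i}n+\gamma_n\qquad\text{for all }0\le i\le k.$$

*Proof.* By Fubini's theorem, almost every $x$ is almost surely interior to a cell at every depth. Lemma 5.1 then applies at each layer, and with high probability no event $\mathcal B$ occurs. We stop the process if one does. Until then, $\log J_i=\xi^{(1)}+\dots+\xi^{(i)}$, where $\xi^{(l)}$ is the variable $\xi$ for layer $l$. Take $x_0=x$.

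Let $\Delta_l$ be $\xi^{(l)}1_\Omega$ minus its conditional mean. These are martingale differences of variance at most $C/n$. Lemma 3.3, applied with $\varepsilon/3$, gives

$$\Big|\xi^{(l)}-\frac{L_j}n-\Delta_l\Big|\le\frac\varepsilon{3n}+r_l,\qquad r_l=|\xi^{(l)}|\,1_{\Omega^c\cap\mathcal B^c}+\frac Cn1\{\text{depth }l-1\text{ is not balanced}\}.$$

By the Cauchy–Schwarz inequality and lemma 5.1, the first term of $r_l$ has mean at most $Ce^{-cn}$. By lemmas 3.1 and 3.2, so does the second when $l>T$. The first $T$ layers contribute $O(1/n)$ in expectation.

For each integer $0\le s\le n$, consider the last $\min(2^s,k)$ layers, and put $t=2^s/n$. By Kolmogorov's inequality, the partial sums of $\Delta_l$ in this window exceed $(\varepsilon t+\gamma_n)/12$ in magnitude with probability at most $Ct/(\varepsilon t+\gamma_n)^2$. These probabilities sum to $O(1/\gamma_n)$.

By Markov's inequality, the sum of the $r_l$ with $l>T$ in the window exceeds $\varepsilon t/6$ with probability at most $Cne^{-cn}$. So with high probability neither event happens for any $s$. For $i<k$, the window with $2^{s-1}<k-i\le2^s$ gives the result. ∎

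**Theorem 5.3.** *Suppose $n\ll k\ll2^n/n^m$. For every $\varepsilon>0$, with high probability,*

$$R(n,k)\ge\exp\big((\ell_m-\varepsilon)k/n\big).$$

*Proof.* Choose $j\le m$ with $L_j=\ell_m$. We may assume $j\ge1$. Take a subspace $V'\subseteq V$ of dimension $j+1$ which meets $S_0$, and let $\nu$ be the uniform probability measure on its unit sphere. Then $\nu(S_0)>0$.

Apply theorem 5.2 to $V'$, with $i=0$ and $\gamma_n=\sqrt{k/n}$. By Fubini's theorem and Markov's inequality, with high probability $J_k\ge\exp((\ell_m-\varepsilon/2)k/n)$ on a subset of $S_0$ of measure at least $\nu(S_0)/2$.

On $S_0\cap V'$, the network is pieced together from at most $R(n,k)$ linear maps. An injective linear map, once normalized, takes the sphere bijectively onto another unit sphere of the same dimension. Its Jacobian therefore has $\nu$-integral one. A non-injective map has Jacobian zero, where we set $J_k=0$ if $F_k=0$. Hence

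$$R(n,k)\ge\int_{S_0}J_k\,d\nu\ge\tfrac12\nu(S_0)\exp\big((\ell_m-\varepsilon/2)k/n\big).$$

Since $k\gg n$, this proves the theorem. ∎

The proof counts distinct linear maps. So the bound remains true after adding a scalar Gaussian output layer, which almost surely keeps these maps distinct.

## 6 Tightness of the bounds

For $n\log n\ll k\ll n^2$, the last two sections give, with high probability,

$$\ell_m-\varepsilon\le\frac nk\log R(n,k)\le\upsilon_m+\varepsilon.\tag{6}$$

We now show that, for convolutional networks, these exponents are positive and nearly equal.

Multiply the fixed point equation for $Q^*_{pq}$ by $(\psi_p\psi_q)^{3/2}$, and sum over $p,q$. With $w^s_p=\psi_{p-s}^{3/2}\psi_p^{1/2}$, this gives

$$\bar c:=\sum_{p,q}w_pw_qc_{pq}=\frac1{K\rho}\sum_{s\in\mathcal S}\sum_{p,q}w^s_pw^s_q\,\kappa(c_{pq}).\tag{7}$$

### 6.1 Tightness for large images

**Theorem 6.1.** *Fix the filter size and let $d\to\infty$. Then $\beta\to1$ and $\omega\to0$. Moreover, $\ell_m/\upsilon_m=1-O(\omega)$ uniformly in $m\ge1$.*

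*Proof.* The Rayleigh quotient of the constant vector shows that $\rho\to1$. With norms taken in $\ell^2(\mathbb Z^2)$, it follows that

$$\frac1K\sum_s\|\psi(\cdot-s)-\psi\|_2^2=2(1-\rho)\to0.$$

So neighboring entries of the unit vector $\psi$ differ by $o(1)$, uniformly. This forces $\max\psi\to0$, and hence $\omega\to0$.

Since $w^s_p$ lies between $\psi_p^2$ and $\psi_{p-s}^2$, we also have $\|w^s-w\|_1\to0$. Then (7) yields

$$\sum_{p,q}w_pw_q\big(\kappa(c_{pq})-c_{pq}\big)\to0.$$

As $\kappa(c)>c$ for $c<1$, the correlations $c_{pq}$ tend to one in $w\otimes w$ measure. Therefore $\beta\to B(1)=1$.

Finally, suppose the sum for $\upsilon_m$ in (2) has $j$ positive terms. Then $\upsilon_m-\ell_m\le j\omega/2$. These terms form an arithmetic progression starting at $\beta-3\omega/2$, so $\upsilon_m\ge j(\beta-3\omega/2)/2$. Dividing gives the claim. ∎

In particular, both exponents tend to $m$ for a slice of fixed dimension $m$.

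### 6.2 Explicit constants for $3\times3$ filters

**Theorem 6.2.** *Let $r=1$. For every $d\ge5$ we have $\lambda_1>0$, and hence $\ell_m>0$. If $V$ is the whole input space, then $\ell_m$ and $\upsilon_m$ are both $(2/9+o(1))d^2$ as $d\to\infty$.*

*Proof.* In this case

$$\psi_p=\frac2{d+1}\sin\frac{\pi p_1}{d+1}\sin\frac{\pi p_2}{d+1},\qquad\rho=\Big(\frac{1+2\cos\frac\pi{d+1}}3\Big)^2,\qquad\omega=\frac9{4(d+1)^2}.$$

Pair $s$ with $-s$ and use the arithmetic–geometric mean inequality to get

$$\frac1K\sum_{s,p}w^s_p\ge\frac1K\sum_{s,p}\psi_p\psi_{p-s}=\rho.$$

Since $\kappa(c_{pq})\ge1/\pi$, equation (7) and Jensen's inequality give $\bar c\ge\rho/\pi$.

Next, $3\cos u+2u\sin u\ge3$ on $[0,\pi/2]$. Indeed, this function first rises and then falls, and its endpoint values are $3$ and $\pi$. Putting $c=\sin u$ gives $B(c)\ge3c/(2\pi)+c^2/2$. By Jensen's inequality again,

$$\beta\ge\frac{3\rho+\rho^2}{2\pi^2}.$$

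For $d\ge5$ we have $\rho>0.829$, so $\beta>0.16$, while $2\omega\le0.125$. Thus $\lambda_1>0$.

For large $d$, both sequences of terms in (2) become nonpositive at $j=\beta/\omega+O(1)=(4/9+o(1))d^2$. This is below $m$, since $m\ge d^2-1$. Each sum is therefore $\beta^2/(2\omega)+O(1)=(2/9+o(1))d^2$. ∎

Together with (6), this proves (1). It also shows that the network expands about four directions for every nine pixels, a number which does not grow with the number of channels.

## 7 Implications for network design

### 7.1 Weight sharing

In a locally connected network, $c_{pq}=0$ for $p\ne q$. Since $B(0)=0$ and $B(1)=1$, we get $\beta=\omega$, $\lambda_j=-j\omega$ and $\upsilon_m=0$. This network has the same graph as the convolutional one, and each weight has the same marginal distribution. The exponential growth in (6) is thus due to weight sharing alone. For $d=1$ we recover $\lambda_1=-1$, the rate found by Jakub and Nica [10].

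### 7.2 Narrow networks

The bound of [1] keeps a network alive once $n$ slightly exceeds $\log_2k$. Theorem 5.3 applies at almost the same width, for instance at

$$n=\lceil\log_2k+(m+1)\log_2\log_2k\rceil.$$

When $\lambda_1>0$, it gives $\log R\ge ck/\log k$. No choice of weights can give more than $\log R\le Ck\log\log k$ at this width, because each layer cuts a cell into at most $(nd^2+1)^{m+1}$ pieces. So a random network attains the largest possible value of $\log R$, up to logarithmic factors.

### 7.3 Depth separation

A large number of regions would matter little if they could be removed by an exponentially small change in the function. We show that they cannot. The last step of the proof is Telgarsky's method of counting oscillations [4], which he applied to a specially constructed network.

**Theorem 7.1.** *Suppose $\lambda_1>0$, and fix a segment of inputs with linearly independent endpoints. There is $c_0>0$ such that, for $n\ll k\le e^{c_0n}$ and every $\varepsilon>0$, the following holds with high probability. Every piecewise affine map $f$ satisfying*

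$$\|f-F_k\|\le n^{-6}\|F_k\|$$

*on 99% of the segment has at least $\exp((\lambda_1-\varepsilon)k/n)$ pieces there.*

*Proof.* Let $V$ be the span of the segment, and assume $\varepsilon<\lambda_1/2$. Fix a point $x$ of the segment outside the null set of theorem 5.2. Apply that theorem with $\gamma_n=\min(\log n,\sqrt{k/n})$. With high probability,

$$J_k\ge e^{(\lambda_1-2\varepsilon)k/n},\qquad J_i\le nJ_k\,e^{-\varepsilon(k-i)/n}\quad\text{for all }i\le k.\tag{8}$$

Let $h_i=\bar F_i(x)$, and let $e_i$ be the unit tangent to the image curve at $h_i$. If $c_0$ is small, then with high probability every layer is regular along this trajectory. By lemma 3.2, the variances of $Z[h_{i-1}]$ are then bounded below for $i>T$.

For $i\le T$, lemma 3.1 and (3) show that these variances converge in probability to $(A/\rho)^i$ applied to the pixelwise squared norms of $h_0$. Where that limit is zero, the neuron sees only zeros, and its responses to $h_{i-1}$ and $e_{i-1}$ both vanish.

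For centered jointly Gaussian $Z,Y$ with $\operatorname{Var}Z\ge c$ and $\operatorname{Var}Y\le C$, we have $P(|Z|<t|Y|)\le Ct$. A union bound shows that, with high probability, every neuron in every layer $i$ satisfies

$$|Z[h_{i-1}]|\ge n^{-3}e^{-\varepsilon(k-i)/n}\,|Z[e_{i-1}]|.\tag{9}$$

Consider the input $h_0+t_0e_0$, where $|t_0|\le n^{-5}/J_k$. As long as no gate changes, its image at depth $i$ is a positive multiple of $h_i+t_ie_i$, where

$$t_i=\frac{J_i}{J_{i-1}}\cdot\frac{t_{i-1}}{1+t_{i-1}G_{01}/G_{00}}.$$

Regularity gives $|G_{01}/G_{00}|\le1$. By (8), $J_i|t_0|\le n^{-4}e^{-\varepsilon(k-i)/n}$, and these numbers sum to $O(n^{-3})$. Induction with (9) shows that no gate changes, and that $t_i=(1+o(1))J_it_0$ throughout.

Thus $x$ lies in an interval of length at most $Cn^{-5}e^{-(\lambda_1-2\varepsilon)k/n}$ which $\bar F_k$ maps, with distortion $1+o(1)$, onto a great-circle arc of length $(2+o(1))n^{-5}$. By Fubini's theorem and Markov's inequality, with high probability this holds for 99% of the points $x$. The Vitali covering lemma selects disjoint intervals of this kind covering at least 30% of the segment.

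Now take any $f$ as in the theorem. Discard the intervals in which the approximation fails on more than a third of the length. These cover at most 3% of the segment, so at least $cn^5e^{(\lambda_1-2\varepsilon)k/n}$ intervals remain.

Each remaining interval contains two well-approximated points separated by at least half its length. The values of $f$ at those points make an angle of at least $n^{-5}/2$. Along one affine piece, the direction of $f$ turns through a total angle of at most $\pi$. So a piece contains at most $2\pi n^5$ of the intervals, while a breakpoint meets at most one. Hence $f$ has at least $ce^{(\lambda_1-2\varepsilon)k/n}$ pieces. Finally, rescale $\varepsilon$. ∎

A ReLU network with $l$ hidden layers of $N$ neurons has at most $(N+1)^l$ pieces on a segment, whatever its weights and biases. Take $n=\lceil c_0^{-1}\log k\rceil$. Any network matching $F_k$ to relative error $n^{-6}$ on 99% of the segment must then satisfy

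$$l\log(N+1)\ge ck/\log k.$$

With width polynomial in $k$, it needs depth of order at least $k/\log^2k$.

## 8 Conclusions

We have shown that a randomly initialized convolutional network has exponentially many linear regions, and that a shallow network of comparable size cannot closely approximate it. For large images we determined the growth rate, which is $(2/9+o(1))d^2/n$ per layer for $3\times3$ filters. The effect comes from weight sharing at finite width. It disappears if the weights are untied, and it is invisible if the width is sent to infinity at fixed depth.

Several questions remain. At a fixed image size there is a gap between $\ell_m$ and $\upsilon_m$. The upper bound stops at depth $o(n^2)$ because of the union bound (4). Our constants depend on $d$, so the results do not cover images which grow together with the width. Zero padding is essential to the proof of lemma 3.2, and periodic padding would need a different argument. Finally, we have treated only zero biases at initialization, and have not shown that training preserves these regions or makes use of them.
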